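# A Grünbaum Inequality for Multiple Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much volume is certain to be removed from a convex body by $p$ simultaneous cuts through its center of gravity. Angles between cuts are measured with the covariance matrix of the body. If the cuts are pairwise orthogonal or obtuse, we prove that the remaining fraction of the volume is at most $\exp(-(1-o(1))\sqrt p)$ as $p\to\infty$, uniformly in the dimension, and that the constant $1$ is optimal. Such cuts speed up the center of gravity method by a factor of order $\sqrt p$. For arbitrary angles, a convex program gives the optimal exponent up to a factor $O(\sqrt{\log 2p})$.

We also treat the case where the $p$ hyperplanes are chosen freely and the largest cell is kept. For the worst body in $\mathbb R^n$, $n\ge2$, we find the optimal exponent for every $p$, up to absolute constant factors. It is $\min\{p,\,p^{1/2}n^{1/4}\}$ when $p\le n^{3/2}$. In particular, the smallest relative cell volume that $n$ hyperplanes can guarantee is $\exp(-\Theta(n^{3/4}))$, far from the value $2^{-n}$ in Grünbaum's partition problem.

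**keywords:** Cutting planes, multiple cuts, center of gravity, Grünbaum inequality, hyperplane partitions

## 1 Introduction

A cutting plane method encloses the solutions of a convex problem in a localization set, and shrinks this set with the cuts supplied by an oracle. The basic estimate of its progress is due to Grünbaum [10]: one cut through the center of gravity removes at least a fraction $1/e$ of the volume. This estimate underlies the method of Levin [15] and Newman [18], and its randomized implementation [3].

Many oracles return several cuts per call. Ye [24], Goffin and Vial [9], and Péton and Vial [21] analyze this situation for analytic center methods. Their complexity estimates do not improve with the number $p$ of cuts, and the one in [21] deteriorates. Péton and Vial nevertheless expect a large speed-up, because $p$ cuts should leave a much smaller localization set than one. Their analysis centers on the matrix $V$ of inner products between the cuts, which they read as a covariance matrix, and they single out the cases of acute and obtuse angles.

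In this paper we ask how much smaller the set must be, given $V$. We work at the center of gravity, with the covariance matrix of the localization set in place of Dikin's metric. For obtuse cuts the logarithm of the volume drops by at least $(1-o(1))\sqrt p$, and a bipyramid attains this rate at every iteration. For general $V$ the guaranteed drop is given, up to a factor $O(\sqrt{\log 2p})$, by a convex program related to the direction finding problem of [9, 21].

We then ask what the best $p$ hyperplanes can achieve when the oracle decides which side of each is kept. Grünbaum asked in [10] whether $n$ hyperplanes can always divide a body or a mass in $\mathbb R^n$ into $2^n$ equal parts. This is possible for $n\le3$. Avis [1] gave counterexamples for $n\ge5$ with masses concentrated near a curve; see [4] for the history. We determine the order of the optimal exponent for convex bodies. Each hyperplane is worth almost one halving of the volume as long as $p=o(\sqrt n)$. Beyond $\sqrt n$ the returns diminish, and the worst body needs $\Theta(n^{3/2})$ hyperplanes before all cells have relative volume at most $2^{-n}$.

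Grünbaum's inequality has been extended to sections [17] and to noncentral cuts [14], in both cases for one halfspace. Fradelizi, Meyer and Yaskin [7] compare the parts of a body in two opposite cones and bound such parts from below, whereas a cutting plane method needs a bound from above. For orthogonal cuts, a bound $e^{-c\sqrt p}$ with an unspecified $c$ can be extracted from the small ball estimate of Paouris [20]. We know of no earlier result giving the sharp constant, the dependence on $V$, or the exponent for freely chosen hyperplanes.

The proofs rely on the slicing theorem of Klartag and Lehec [13], Klartag's Poincaré inequality [12] and the tail estimate of Paouris [19]. Appendix A states these results. Appendix B proves a stability property of covariance matrices, which yields the sharp constant.

## 2 The Center of Gravity Scheme with Multiple Cuts

### 2.1 The gain of a batch of cuts

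Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. Logarithms are natural, and $\mathbf 1$ is the vector of ones.

Let $K\subset\mathbb R^n$ be a convex body. Let $\bar x$ and $\Gamma$ be the mean and the covariance matrix of the uniform distribution on $K$.

**Definition 2.1** *A batch is a family of $p$ central cuts*
$$\langle h_j,x-\bar x\rangle\ge0,\qquad j=1,\dots,p,$$
*scaled so that $\langle\Gamma h_j,h_j\rangle=1$. Its correlation matrix $V$ has entries $V_{ij}=\langle\Gamma h_i,h_j\rangle$. The batch is obtuse if $V_{ij}\le0$ for all $i\ne j$, and orthogonal if $V=I$.*

Let $K^+$ be the set of points of $K$ that satisfy all the cuts.

**Assumption 2.1** *The set $K^+$ has nonempty interior.*

By Gordan's theorem, this means that $\langle V\beta,\beta\rangle>0$ for every nonzero $\beta\ge0$. It is thus a condition on $V$ alone.

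**Definition 2.2** *The gain of the batch is $t=\log(\operatorname{vol}K/\operatorname{vol}K^+)$. The guaranteed gain $T(V)$ is the infimum of $t$ over all dimensions, all convex bodies and all batches with correlation matrix $V$.*

Grünbaum's inequality, applied to one of the cuts, gives
$$T(V)\ge-\log(1-1/e)>0.45. \tag{2.1}$$

Choose unit vectors $a_1,\dots,a_p$ spanning $\mathbb R^r$, with $\langle a_i,a_j\rangle=V_{ij}$, and let
$$Q=\{x\in\mathbb R^r \mid \langle a_j,x\rangle\ge0,\ j=1,\dots,p\}.$$
We shall compare $T(V)$ with the value of the convex program
$$\Psi(V)=\inf_{d,\,S}\big\{\|d\|-\log\det S \;\big|\; 0\prec S\preceq I,\ \ \|Sa_j\|\le\langle a_j,d\rangle,\ j=1,\dots,p\big\}. \tag{2.2}$$
This value depends only on $V$. The constraints say that the unit ball, compressed by the symmetric matrix $S$ and translated by $d$, fits in $Q$. The objective charges the length of the translation plus the loss of logarithmic volume.

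### 2.2 The scheme

We look for a point in a convex body $X^*$ contained in a known convex body $K_0$. At a query point, the oracle either confirms membership in $X^*$ or returns $p$ cuts through that point which are valid for $X^*$.

**Initialization.** Set $k=0$.

**Basic Step** (2.3)

1. Compute the center of gravity $\bar x_k$ of $K_k$ and call the oracle there.
2. If $\bar x_k\in X^*$, stop.
3. Otherwise set $K_{k+1}=K_k^+$, increase $k$ by one and return to 1.

We write $V_k$ for the correlation matrix of the batch at iteration $k$, computed with the covariance matrix of $K_k$.

### 2.3 Convergence of the scheme

**Theorem 2.1** *Let $R=\log(\operatorname{vol}K_0/\operatorname{vol}X^*)$, and let $k$ be the number of calls at which Scheme (2.3) receives cuts.*

1. *We have $\sum_{i<k}\Psi(V_i)\le CR$.*
2. *If all batches are obtuse, then*
$$k\le\Big(1+Cp^{-1/4}\sqrt{\log 2p}\Big)\frac R{\sqrt p}.$$
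3. *For all $n\ge p\ge2$ and $R>0$, there is an instance in which all batches are orthogonal and $k\ge\lfloor R/(\sqrt p+7)\rfloor$.*

The proof is given in subsection 3.3.

## 3 The volume left by given cuts

We first describe the mean and covariance of the remaining set (subsection 3.1). We then bound the gain in the general case and in two special cases (subsection 3.2).

### 3.1 Moments of the remaining set

Apply the map $x\mapsto\Gamma^{-1/2}(x-\bar x)$ to a uniform point of $K$, and project the result on the span of the vectors $\Gamma^{1/2}h_j$. We may identify these vectors with the $a_j$. We obtain a log-concave random vector $\xi\in\mathbb R^r$ which is *isotropic*, that is, has mean zero and covariance $I$. Moreover,
$$\mathbb P(\xi\in Q)=e^{-t}.$$
Let $Y$ have the law of $\xi$ conditioned on $Q$. This law is log-concave. Denote its mean by $m$ and its covariance by $\Sigma\succ0$. Put $\lambda=L\sqrt{2\pi e}$, where $L$ is the absolute constant of Theorem A.2.

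**Lemma 3.1** *The following statements hold:*

*i) $\|m\|\le t+2$;*

*ii) $\|\Sigma^{1/2}a_j\|\le\langle a_j,m\rangle$ for all $j$;*

*iii) the product of any subfamily of the eigenvalues of $\lambda\Sigma^{1/2}$ is at least $e^{-t}$.*

**Proof:**

For a unit vector $v$, Theorem A.1 gives $\mathbb P(\langle v,Y\rangle>s)\le e^{t+1-s}$. Hence
$$\langle v,m\rangle\le\int_0^\infty\min\{1,e^{t+1-s}\}\,ds=t+2,$$
which proves i). The variable $\langle a_j,Y\rangle$ is nonnegative and log-concave, so ii) also follows from Theorem A.1.

Let $F$ be spanned by $k$ orthogonal eigenvectors of $\Sigma$, with eigenvalues $\sigma_1^2,\dots,\sigma_k^2$. By Theorem A.2, the projection of $\xi$ on $F$ has density at most $L^k$. The projection of $Y$ therefore has density at most $e^tL^k$, and differential entropy at least $-t-k\log L$. The Gaussian law maximizes entropy for a given covariance, so
$$-t-k\log L\le\frac k2\log(2\pi e)+\sum_{i=1}^k\log\sigma_i .$$
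This is iii). □

### 3.2 Bounds on the guaranteed gain

#### General case

**Theorem 3.1** *For every correlation matrix $V$ of order $p$ satisfying Assumption 2.1,*
$$c\,\Psi(V)\le T(V)\le4\sqrt{\log 2p}\;\Psi(V).$$

**Proof:**

Consider a batch with gain $t$. Let $d=\lambda m$, and obtain $S$ from $\lambda\Sigma^{1/2}$ by lowering to $1$ all eigenvalues that exceed $1$. Since $S^2\preceq\lambda^2\Sigma$, Lemma 3.1 ii) shows that $(d,S)$ is feasible for (2.2). By iii), $\det S\ge e^{-t}$. Using i) and (2.1), we obtain
$$\Psi(V)\le\lambda(t+2)+t\le Ct.$$

Conversely, let $(d,S)$ be feasible. Then $d\ne0$. Let $f$ be the product of the density $2^{-1/2}e^{-\sqrt2|s|}$ along $d$ and of the standard Gaussian density on $d^\perp$. It is isotropic and log-concave.

Let $\varphi$ be the density of a standard Gaussian vector $g\in\mathbb R^r$, and put $\kappa=\sqrt{2\log 2p}$. From $\sqrt2|s|\le1+s^2/2$, $\sqrt\pi/e>1/2$ and $S\preceq I$, we get
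$$f(\kappa d+Sy)\ge\tfrac12e^{-\sqrt2\kappa\|d\|}\varphi(Sy)\ge\tfrac12e^{-\sqrt2\kappa\|d\|}\varphi(y).$$
By feasibility, the point $\kappa d+Sg$ violates a given cut with probability at most $e^{-\kappa^2/2}=1/(2p)$. It thus lies in $Q$ with probability at least $1/2$. The change of variables $x=\kappa d+Sy$ yields
$$\int_Qf\ge\tfrac14e^{-\sqrt2\kappa\|d\|}\det S. \tag{3.1}$$

To pass from $f$ to convex bodies, take the product of an $\ell_1$ ball and a Euclidean ball of $\mathbb R^N$, both scaled to be isotropic. Embed $\mathbb R^r$ isometrically, sending $d$ to the first axis of the first factor and $d^\perp$ into the second factor. The images of the $a_j$ form a batch with correlation matrix exactly $V$. As $N\to\infty$, the marginal of the body on $\mathbb R^r$ converges weakly to the law with density $f$. The boundary of $Q$ is negligible, so (3.1) gives
$$T(V)\le2\sqrt{\log 2p}\;\Psi(V)+\log4.$$

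Finally, every feasible pair satisfies $\det S\le\|Sa_1\|\le\|d\|$. Hence $\Psi(V)\ge\min_{s>0}(s-\log s)=1$, and the term $\log 4$ can be absorbed. □

The re-entering direction of [9, 21] maximizes the product of the slacks over the unit ball of the local metric. In our metric, the optimal value of that problem certifies a gain.

**Corollary 3.1** *Assume that $V$ is nonsingular, and let*
$$\gamma^*=\max\Big\{\Big(\prod_{j=1}^p\langle a_j,d\rangle\Big)^{1/p}\;\Big|\;d\in Q,\ \|d\|\le1\Big\},\qquad \varrho=\min\Big\{p,\ \frac{(\det V)^{1/(2p)}}{\gamma^*}\Big\}.$$
*Then $\Psi(V)\ge\varrho$, and therefore $T(V)\ge c\varrho$.*

**Proof:**

For a feasible pair, Hadamard's inequality gives
$$\det S\,\sqrt{\det V}\le\prod_j\|Sa_j\|\le(\gamma^*\|d\|)^p .$$
Thus $\det S\le(\|d\|/\varrho)^p$. If $\|d\|\ge\varrho$, the objective of (2.2) is at least $\varrho$. Otherwise it is at least
$$\|d\|+p\log(\varrho/\|d\|)\ge\|d\|+p(1-\|d\|/\varrho)\ge\varrho. \qquad\square$$

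#### Special case #1: equal acute angles

Suppose that $V_{ij}=\rho\in(0,\frac12]$ for all $i\neq j$, and put $s=\sqrt{p/(1+(p-1)\rho)}$. The pair $S=I$, $d=\sum_ja_j/(1+(p-1)\rho)$ is feasible and has value $s$. On the other hand $V\succeq I/2$, and the inequality of arithmetic and geometric means gives $\gamma^*\le\|\sum_ja_j\|/p=1/s$. By Corollary 3.1,
$$s/\sqrt2\le\Psi(V)\le s .$$
Hence $\Psi(V)$ is of order $\min\{\sqrt p,\rho^{-1/2}\}$. It saturates once there are about $1/\rho$ cuts.

#### Special case #2: obtuse angles

In this case we obtain the exact leading term.

**Theorem 3.2** *Every obtuse batch of $p$ cuts, in any convex body of any dimension, satisfies*
$$\operatorname{vol}K^+\le\exp\Big(-\sqrt p+Cp^{1/4}\sqrt{\log 2p}\Big)\operatorname{vol}K .$$

**Proof:**

We may assume that $t\le\sqrt p$. The signs of the entries of $V$ have two consequences. First, $\|\sum_ja_j\|^2\le p$. Second, if $|y|$ denotes the componentwise absolute value,
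$$\langle Vy,y\rangle\le\langle Vy,y\rangle+\langle V|y|,|y|\rangle\le2\|y\|^2 .$$
Hence $V\preceq2I$, and so $\sum_ja_ja_j^T\preceq2I$.

Let $N$ be the positive part of the symmetric matrix $I-\Sigma$. Then $0\preceq N\preceq I$ and $\Sigma\succeq I-N$. By Lemma 3.1 ii),
$$\langle a_j,m\rangle\ge\big(1-\langle Na_j,a_j\rangle\big)^{1/2}\ge1-\langle Na_j,a_j\rangle .$$
We sum over $j$ and use $r\le p$. With $\|\cdot\|_F$ denoting the Frobenius norm,
$$\sqrt p\,\|m\|\ge p-2\operatorname{tr}N\ge p-2\sqrt p\,\|N\|_F .$$
Lemma B.1 gives $\|N\|_F^2\le Ct\log 2p\le C\sqrt p\log 2p$. By Lemma 3.1 i),
$$t+2\ge\|m\|\ge\sqrt p-Cp^{1/4}\sqrt{\log 2p}. \qquad\square$$

**Remark 3.1** *The bound remains valid for deep cuts, which leave a smaller set. If the cuts pass through a point $z$ with $\|\Gamma^{-1/2}(z-\bar x)\|\le\delta$, the same proof applies with $\|m\|+\delta$ in place of $\|m\|$. The bound on the gain then decreases by $\delta$.*

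The constant in front of $\sqrt p$ cannot be improved, even on average over many iterations.

**Lemma 3.2** *Let $p\ge2$, let $b>0$ solve $pb^2+2b/p=1$, and put $\tau=b+1/p$. In the body*
$$P=\operatorname{conv}\{0,e_1,\dots,e_p,\tau\mathbf 1\}\subset\mathbb R^p,$$
*the cuts $x_j\ge\bar x_j$ form an orthogonal batch with gain less than $\sqrt p+7$. Moreover, $P^+$ is the image of $P$ under a homothety with center $\tau\mathbf 1$.*

**Proof:**

The body $P$ is a bipyramid over $\operatorname{conv}\{e_1,\dots,e_p\}$. Its two halves, with apexes $0$ and $\tau\mathbf 1$, have volumes proportional to $1/p$ and $b$. A uniform point of $P$ therefore has coordinates $x_j=w_j+w_0\zeta$. Here $(w_0,\dots,w_p)$ is uniform on the standard simplex, and $\zeta\in\{0,\tau\}$ is independent of it, with $\mathbb E\zeta=b$ and $\mathbb E\zeta^2=b\tau$. The moments of the simplex give, for $i\ne j$,
$$\bar x_j=\frac{1+b}{p+1},\qquad\mathbb E\,x_ix_j=\frac{1+2b+2b\tau}{(p+1)(p+2)} .$$
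It follows that
$$(p+1)^2(p+2)\operatorname{Cov}(x_i,x_j)=pb^2+2b/p-1=0 .$$

The bipyramid is the intersection of $\mathbb R^p_+$ with a cone of apex $\tau\mathbf 1$. The homothety with center $\tau\mathbf 1$ and ratio $\theta=1-\bar x_1/\tau$ preserves that cone and maps $\mathbb R^p_+$ onto $\bar x+\mathbb R^p_+$. It thus maps $P$ onto $P^+$.

Since $p\tau^2=pb^2+2b+1/p\ge1$, we have
$$1-\theta\le\frac{1+1/\tau}{p+1}\le\frac{1+\sqrt p}{p+1}.$$
The gain is
$$p\log\frac1\theta\le p\,\frac{1-\theta}{\theta}\le p\,\frac{1+\sqrt p}{p-\sqrt p}=\sqrt p+\frac{2\sqrt p}{\sqrt p-1}<\sqrt p+7. \qquad\square$$

### 3.3 Proof of Theorem 2.1

Since $X^*\subset K_k$, the gains add up to at most $R$. Statement 1 follows from Theorem 3.1. Statement 2 follows from Theorem 3.2 when $p$ exceeds an absolute constant, and from (2.1) otherwise.

For statement 3, let $P^*$ be the image of $P$ under the homothety with center $\tau\mathbf 1$ and ratio $e^{-R/p}$. Take $K_0=P\times[0,1]^{n-p}$ and $X^*=P^*\times[0,1]^{n-p}$. At each query point outside $X^*$, the oracle returns the cuts of Lemma 3.2.

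By induction, each $K_i$ is the product of a homothet of $P$ with the cube. The first $p$ coordinates of the query point give the lower apex of the next homothet. If that apex is outside $P^*$, the next homothet contains $P^*$, so the cuts are valid. The apex enters $P^*$ only when the total gain reaches $R$, and each gain is less than $\sqrt p+7$. □

## 4 The best choice of cuts

Suppose now that we choose $p$ arbitrary hyperplanes, and that the oracle reports on which side of each a solution lies. In the worst case we are left with the largest cell of the arrangement. The best gain that one such query can guarantee in dimension $n$ is
$$\Lambda(n,p)=\inf_K\ \sup_{H_1,\dots,H_p}\ \min_{\text{cells }D}\ \log\frac{\operatorname{vol}K}{\operatorname{vol}(K\cap D)},$$
where $K$ ranges over the convex bodies of $\mathbb R^n$. There are at most $2^p$ cells, so $\Lambda(n,p)\le p\log2$.

**Theorem 4.1** *For all $n\ge2$ and $p\ge1$ we have $c\,\ell(n,p)\le\Lambda(n,p)\le C\,\ell(n,p)$, where*
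$$\ell(n,p)=\begin{cases}p&\text{if }p\le n^{1/2},\\ p^{1/2}n^{1/4}&\text{if }n^{1/2}\le p\le n^{3/2},\\ n\log(ep/n^{3/2})&\text{if }p\ge n^{3/2}.\end{cases}$$
*The lower bound is achieved by hyperplanes through the center of gravity. Furthermore, $\Lambda(n,p)/(p\log2)\to1$ as $p/\sqrt n\to0$.*

We prove the lower bounds in subsection 4.1 and the upper bound in subsection 4.2.

### 4.1 Random central cuts

By affine invariance, we may assume that the uniform law $\mu$ on $K$ is isotropic. Draw $p$ independent, uniformly distributed hyperplanes through the origin. As in the theory of random tessellations [22], we use the fact that each of them separates two vectors at angle $\alpha$ with probability $\alpha/\pi$.

**Lemma 4.1** *For any $b\ge\sqrt n$ and $0<\sigma<1$, there are $p$ hyperplanes through the origin such that every cell $D$ satisfies*
$$\mu(D)\le e^{-b}+\sigma^{(n-1)/2}+\exp(-cp\sigma\sqrt n/b). \tag{4.1}$$

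**Proof:**

By Theorem A.4, the complement of the ball of radius $Cb$ has measure at most $e^{-b}$. Let $\mu'$ be the restriction of $\mu$ to that ball.

Let $\xi,\xi'$ be independent with law $\mu$. Given $\xi$, the projection of $\xi'$ on $\xi^\perp$ is isotropic and log-concave in dimension $n-1$. By (A.1), its norm exceeds $\sigma\sqrt{n-1}/\lambda$, except with probability at most $\sigma^{n-1}$. Outside this exceptional event, if both points lie in the ball, their angle satisfies $\alpha\ge\sin\alpha\ge c\sigma\sqrt n/b$. Averaging over the hyperplanes, we get
$$\mathbb E\sum_D\mu'(D)^2\le\sigma^{n-1}+\exp(-cp\sigma\sqrt n/b).$$
Fix hyperplanes for which the sum is at most its mean. Taking square roots and using $\mu(D)\le e^{-b}+\mu'(D)$ proves (4.1). □

Put $u=p/n^{3/2}$. In the three ranges of Theorem 4.1, take respectively
$$(b,\sigma)=(n^{1/2},e^{-1}),\qquad(p^{1/2}n^{1/4},e^{-1}),\qquad(nu^{1/3},e^{-1}u^{-1/3}).$$
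Each term of (4.1) is then at most $e^{-c\,\ell(n,p)}$. Grünbaum's inequality also gives $\mu(D)\le1-1/e$, which allows us to absorb the factor $3$ in the constant. Hence $\Lambda(n,p)\ge c\,\ell(n,p)$.

We turn to the last statement of the theorem. Fix an integer $k>3$. A random hyperplane leaves $k$ orthogonal vectors on one side with probability $2^{1-k}$. By continuity, there is $\eta>0$, depending only on $k$, such that this probability is at most $2^{2-k}$ whenever all pairwise cosines lie in $[-\eta,\eta]$.

By (A.1), $\|\xi'\|\ge\sqrt n/(e\lambda)$ except with probability at most $e^{-n}$. Apply Theorem A.1 to $\langle\xi',\xi/\|\xi\|\rangle$. The cosine between $\xi$ and $\xi'$ then falls outside $[-\eta,\eta]$ with probability at most $e^{-n}+e^{1-c\eta\sqrt n}$. Using $k$ independent points, we obtain
$$\mathbb E\sum_D\mu(D)^k\le2^{(2-k)p}+k^2\big(e^{-n}+e^{1-c\eta\sqrt n}\big)\le2^{(3-k)p}$$
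as soon as $p/\sqrt n$ is small enough in terms of $k$. Thus $\Lambda(n,p)\ge(1-3/k)\,p\log2$. Since $k$ is arbitrary, the statement follows.

### 4.2 A body that resists all cuts

We construct a body whose volume is concentrated within constant distance of every central hyperplane, but which carries a second distribution spread over a length $\sqrt n$ in every direction. The construction applies Ball's theorem to random directions of the kind used by Gluskin [8].

**Lemma 4.2** *For every $n$, there are an origin-symmetric convex body $K\subset\mathbb R^n$ and a random vector $Z\in K$ such that, for every unit vector $a$:*

*i) $\mathbb E\langle a,\xi\rangle^2\le2$, where $\xi$ is uniform on $K$;*

*ii) $\langle a,Z\rangle$ has a density bounded by $C/\sqrt n$.*

**Proof:**

Let $g_1,\dots,g_N$ be independent standard Gaussian vectors, where $N$ is a sufficiently large absolute multiple of $n$. For a unit vector $a$, the slab $|\langle a,x\rangle|<1/10$ has Gaussian measure less than $1/8$. By Theorem A.6 and Markov's inequality, there is a realization for which every such slab contains at most $N/4$ of the $g_i$, and the matrix with rows $g_i$ has norm at most $3\sqrt N$. Put $v_i=g_i/(3\sqrt N)$. For every unit $a$,
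$$\sum_i\langle a,v_i\rangle^2\le1,\qquad\text{and}\qquad|\langle a,v_i\rangle|\ge\frac c{\sqrt n}\ \text{ for at least }\frac{3N}4\text{ indices}. \tag{4.2}$$
In particular, the $v_i$ span $\mathbb R^n$.

Let $f$ be the density of $\sum_i\zeta_iv_i$, where the $\zeta_i$ are independent with density $\frac12e^{-|s|}$. It is even, log-concave, positive and continuous. Its covariance is at most $2I$, and $f(sv_i)\ge e^{-|s|}f(0)$.

Let $B_q$ be the body of Theorem A.5, with radial function $\rho_q$, and take $K=B_{n+2}$. Integration in polar coordinates gives
$$\operatorname{vol}B_n=\frac1{f(0)},\qquad\int_K\langle a,x\rangle^2dx=\frac1{f(0)}\int\langle a,x\rangle^2f(x)\,dx\le\frac2{f(0)} .$$
The number $\rho_q(x)$ is the $L_q$ norm of a nonnegative random variable with tail function $s\mapsto f(sx)/f(0)$. It is therefore nondecreasing in $q$. Hence $K\supset B_n$, and i) follows.

Next, $\rho_{n+2}(v_i)\ge((n+2)!)^{1/(n+2)}\ge n/3$. Thus $K$ contains the points $\pm w_i$, where $w_i=nv_i/3$. Define
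$$Z=\sum_{l\ge1}2^{-l}U_l\,w_{i_l}\in K,$$
where the $U_l$ are uniform on $[-1,1]$, the $i_l$ are uniform on $\{1,\dots,N\}$, and all are independent.

Call an index $i$ *good* if $|\langle a,w_i\rangle|\ge c\sqrt n$. By (4.2), the first good index in the sequence occurs at position $l$ with probability at most $4^{1-l}$. In that case, conditionally on the indices, the term containing $U_l$ bounds the density of $\langle a,Z\rangle$ by $2^{l-1}/(c\sqrt n)$. Summing over $l$ proves ii). □

We now prove the upper bound of Theorem 4.1. For $p\le\sqrt n$ it follows from $\Lambda(n,p)\le p\log2$. For larger $p$, take the body of Lemma 4.2 and any hyperplanes $\langle a_j,x\rangle=b_j$ with $\|a_j\|=1$.

Let $0<\tau\le\frac12$ and $z\in K$. The set $\tau z+(1-\tau)K$ is contained in $K$, and its relative volume is $(1-\tau)^n\ge e^{-2\tau n}$. Let $H(z)$ be the Shannon entropy of the cell containing the random point $\tau z+(1-\tau)\xi$. Some cell has probability at least $e^{-H(z)}$. Taking $z=Z$, independent of $\xi$, we obtain
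$$\Lambda(n,p)\le2\tau n+\mathbb E\,H(Z). \tag{4.3}$$

The side of the $j$-th hyperplane is given by the sign of $\langle a_j,\xi\rangle-\beta_j$, where
$$\beta_j=\frac{b_j-\tau\langle a_j,z\rangle}{1-\tau}.$$
By symmetry, Lemma 4.2 i) and Chebyshev's inequality, the less likely sign has probability $q\le\min\{\frac12,\beta_j^{-2}\}$. The entropy of this sign is at most $Cq^{3/4}\le C(1+|\beta_j|)^{-3/2}$. When $z=Z$, Lemma 4.2 ii) shows that $\beta_j$ has density at most $C/(\tau\sqrt n)$.

Assume first that $p\le n^{3/2}$. Entropy is subadditive, so
$$\mathbb E\,H(Z)\le\frac{Cp}{\tau\sqrt n}\int_{\mathbb R}(1+|\beta|)^{-3/2}d\beta\le\frac{Cp}{\tau\sqrt n}.$$
With $\tau=\frac12p^{1/2}n^{-3/4}$, inequality (4.3) gives $\Lambda(n,p)\le Cp^{1/2}n^{1/4}$.

Assume now that $u=p/n^{3/2}\ge1$, and take $\tau=\frac12$. Call a hyperplane *near* if $|\beta_j|\le u^2$. The expected number of near hyperplanes is at most $Cnu^3$. Any $k$ hyperplanes create at most $\binom{n+k}n\le(e(1+k/n))^n$ cells. By Jensen's inequality, the near hyperplanes contribute at most $n\log(e(1+Cu^3))$ to $\mathbb E\,H(Z)$. The others contribute at most
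$$\frac{Cp}{\sqrt n}\int_{u^2}^\infty\beta^{-3/2}d\beta\le Cn .$$
Hence $\Lambda(n,p)\le Cn\log(eu)$, which completes the proof of Theorem 4.1. □

**Corollary 4.1** *Let $n\ge2$. Every convex body in $\mathbb R^n$ can be cut by $n$ hyperplanes into cells of relative volume at most $\exp(-cn^{3/4})$. For some centrally symmetric body, any $n$ hyperplanes leave a cell of relative volume at least $\exp(-Cn^{3/4})$. The least number of hyperplanes that guarantees cells of relative volume at most $2^{-n}$, for every convex body, is $\Theta(n^{3/2})$.*

## 5 Conclusion

The shrinking of the localization set anticipated in [21] can be quantified at the center of gravity. In the covariance metric, $p$ obtuse cuts guarantee a gain of $(1-o(1))\sqrt p$, and Scheme (2.3) can progress at this rate throughout its run. For other angles, the program (2.2) measures the guaranteed gain up to a factor $O(\sqrt{\log 2p})$. Freely chosen hyperplanes guarantee a gain proportional to $p$ only while $p=O(\sqrt n)$.

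These results have several limits. Obtuseness is an assumption on the oracle, since $p$ identical cuts do no more than one. The lower bound in Theorem 2.1 concerns Scheme (2.3), and Theorem 4.1 concerns a single batch. We prove nothing about the analytic center or Dikin's metric. Finally, we have not closed the logarithmic gap in Theorem 3.1, and we do not know whether the error term in Theorem 3.2 can be replaced by a constant.

## References

[1] D. Avis. "Non-partitionable point sets", *Information Processing Letters*, **19**, pp. 125–129, (1984).

[2] K. Ball. "Logarithmically concave functions and sections of convex sets in $\mathbb R^n$", *Studia Mathematica*, **88**, pp. 69–84, (1988).

[3] D. Bertsimas and S. Vempala. "Solving convex programs by random walks", *Journal of the ACM*, **51**, pp. 540–556, (2004).

[4] P. Blagojević, F. Frick, A. Haase and G. Ziegler. "Topology of the Grünbaum–Hadwiger–Ramos hyperplane mass partition problem", *Transactions of the AMS*, **370**, pp. 6795–6824, (2018).

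[5] R. Eldan. "Thin shell implies spectral gap up to polylog via a stochastic localization scheme", *Geometric and Functional Analysis*, **23**, pp. 532–569, (2013).

[6] R. Eldan and B. Klartag. "Dimensionality and the stability of the Brunn–Minkowski inequality", *Annali della Scuola Normale Superiore di Pisa*, **13**, pp. 975–1007, (2014).

[7] M. Fradelizi, M. Meyer and V. Yaskin. "On the volume of sections of a convex body by cones", *Proceedings of the AMS*, **145**, pp. 3153–3164, (2017).

[8] E. Gluskin. "Diameter of the Minkowski compactum is approximately equal to $n$", *Functional Analysis and its Applications*, **15**, pp. 57–58, (1981).

[9] J.-L. Goffin and J.-Ph. Vial. "Multiple cuts in the analytic center cutting plane method", *SIAM Journal on Optimization*, **11**, pp. 266–288, (2000).

[10] B. Grünbaum. "Partitions of mass-distributions and of convex bodies by hyperplanes", *Pacific Journal of Mathematics*, **10**, pp. 1257–1261, (1960).

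[11] S. Karlin, F. Proschan and R. Barlow. "Moment inequalities of Pólya frequency functions", *Pacific Journal of Mathematics*, **11**, pp. 1023–1033, (1961).

[12] B. Klartag. "Logarithmic bounds for isoperimetry and slices of convex sets", *Ars Inveniendi Analytica*, Paper 4, (2023).

[13] B. Klartag and J. Lehec. "Affirmative resolution of Bourgain's slicing problem using Guan's bound", *Geometric and Functional Analysis*, **35**, (2025).

[14] B. Letwin and V. Yaskin. "A generalization of Grünbaum's inequality", arXiv:2410.04741, (2024).

[15] A. Levin. "On an algorithm for the minimization of convex functions", *Soviet Mathematics Doklady*, **6**, pp. 286–290, (1965).

[16] L. Lovász and S. Vempala. "The geometry of logconcave functions and sampling algorithms", *Random Structures and Algorithms*, **30**, pp. 307–358, (2007).

[17] S. Myroshnychenko, M. Stephen and N. Zhang. "Grünbaum's inequality for sections", *Journal of Functional Analysis*, **275**, pp. 2516–2537, (2018).

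[18] D. Newman. "Location of the maximum on unimodal surfaces", *Journal of the ACM*, **12**, pp. 395–398, (1965).

[19] G. Paouris. "Concentration of mass on convex bodies", *Geometric and Functional Analysis*, **16**, pp. 1021–1049, (2006).

[20] G. Paouris. "Small ball probability estimates for log-concave measures", *Transactions of the AMS*, **364**, pp. 287–308, (2012).

[21] O. Péton and J.-Ph. Vial. "Multiple Cuts with a Homogeneous Analytic Center Cutting Plane Method", HEC/Logilab, University of Geneva, (2001).

[22] Y. Plan and R. Vershynin. "Dimension reduction by random hyperplane tessellations", *Discrete and Computational Geometry*, **51**, pp. 438–461, (2014).

[23] R. Vershynin. "High-Dimensional Probability", Cambridge University Press, (2018).

[24] Y. Ye. "Complexity Analysis of the Analytic Center Cutting Plane Method That Uses Multiple Cuts", *Mathematical Programming*, **78**, pp. 85–104, (1997).

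## A Useful Properties of Log-Concave Distributions

This appendix collects the known results used in the paper. Log-concavity is preserved by linear images, by independent sums, and by conditioning on a convex set of positive measure.

**Theorem A.1 ([16], [11])** *Let $\zeta$ be a real log-concave random variable. If $\mathbb E\zeta^2\le1$, then $\mathbb P(|\zeta|>s)\le e^{1-s}$ for all $s\geq0$. If $\zeta\ge0$, its standard deviation is at most its mean.*

**Theorem A.2 ([13])** *There is an absolute constant $L$ such that every isotropic log-concave density on $\mathbb R^k$ is bounded by $L^k$.*

The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence an isotropic log-concave vector $\xi\in\mathbb R^k$ satisfies, with $\lambda=L\sqrt{2\pi e}$,
$$\mathbb P\big(\|\xi\|\le\sigma\sqrt k/\lambda\big)\le\sigma^k. \tag{A.1}$$

**Theorem A.3 ([12])** *If $Z\in\mathbb R^k$ is log-concave with covariance $W$, and $\phi$ is smooth, then*
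$$\operatorname{Var}\phi(Z)\le C\log(2k)\,\|W\|\;\mathbb E\|\nabla\phi(Z)\|^2,$$
*where $\|W\|$ is the operator norm.*

**Theorem A.4 ([19])** *If $\xi\in\mathbb R^n$ is isotropic and log-concave, then $\mathbb P(\|\xi\|\ge Cb)\le e^{-b}$ for all $b\ge\sqrt n$.*

**Theorem A.5 ([2])** *Let $f$ be an even log-concave density on $\mathbb R^n$, and let $q\ge1$. Then*
$$\rho_q(x)=\Big(\frac q{f(0)}\int_0^\infty s^{q-1}f(sx)\,ds\Big)^{1/q},\qquad x\neq0,$$
*is the radial function of an origin-symmetric convex body $B_q$. That is, $\rho_q(x)=\max\{s\mid sx\in B_q\}$.*

**Theorem A.6 (Chapters 7 and 8 of [23])** *Let $g_1,\dots,g_N$ be independent standard Gaussian vectors in $\mathbb R^n$. The matrix with rows $g_i$ has expected operator norm at most $\sqrt N+\sqrt n$. The supremum over all slabs of the absolute difference between empirical frequency and Gaussian measure has expectation at most $C\sqrt{n/N}$.*

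The second statement is the uniform law of large numbers for a class of VC dimension $O(n)$.

## B Stability of the Covariance Matrix

This appendix bounds how much conditioning can shrink a covariance matrix. Eldan and Klartag [6] obtained related estimates from near equality in the Brunn–Minkowski inequality. We use instead a deterministic flow of Gaussian weights, in the spirit of Eldan's localization [5].

For symmetric matrices, write $\langle A,B\rangle=\operatorname{tr}AB$, and let $A_+$ be the positive part of $A$. The map $A\mapsto A_+$ is 1-Lipschitz in the Frobenius norm, and the gradient of $\|A_+\|_F^2$ is $2A_+$.

**Lemma B.1** *Let $\xi\in\mathbb R^r$ be isotropic and log-concave. Let $\Sigma$ be its covariance conditionally on an event $\{\xi\in Q\}$ of probability $e^{-t}$. Then*
$$\|(I-\Sigma)_+\|_F^2\le Ct\log 2r .$$

**Proof:**

Let $F$ be the span of the eigenvectors of $\Sigma$ with eigenvalue less than $1$. We may assume that $F\neq\{0\}$. All matrices below act on $F$. Let $M$ be the restriction of $\Sigma$ to $F$, and put $\Delta=\|I-M\|_F>0$. This is the quantity to be bounded.

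Let $\xi'$ be an independent copy of $\xi$, and let $Z$ be the projection of $(\xi-\xi')/\sqrt2$ on $F$. This vector is even, isotropic and log-concave. For $B\succeq0$, define
$$G(B)=-\log\mathbb E\,e^{-\langle BZ,Z\rangle}-\langle B,M\rangle .$$
The event $\{\xi,\xi'\in Q\}$ has probability $e^{-2t}$, and conditionally on it the second moment matrix of $Z$ is $M$. Restricting the expectation to this event and applying Jensen's inequality gives
$$G(B)\le2t\qquad\text{for all }B\succeq0. \tag{B.1}$$
We shall construct a matrix $B$ for which $G(B)$ is large.

Let $\mu_B$ be the law of $Z$ reweighted by $e^{-\langle Bz,z\rangle}$ and normalized. It is even and log-concave. Let $W=W(B)$ be its covariance. Since $Z$ has moments of all orders, $G$ and $W$ are smooth up to the boundary of the positive semidefinite cone. We have $W(0)=I$ and $\nabla G=W-M$. Along a curve $B(s)$, for any fixed symmetric $H$,
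$$\langle H,\dot W\rangle=-\operatorname{Cov}_{\mu_B}\big(\langle Hz,z\rangle,\langle\dot Bz,z\rangle\big). \tag{B.2}$$

Introduce the potential
$$u(W)=\|(W-M)_+\|_F^2+\Delta^2\|(W-I)_+\|_F^2,$$
and solve the differential equation
$$\dot B=\nabla u(W(B))=2(W-M)_++2\Delta^2(W-I)_+,\qquad B(0)=0 .$$
The right-hand side is locally Lipschitz and positive semidefinite. Extending it to all symmetric matrices through $B\mapsto B_+$, we obtain a local solution, which stays in the cone. By (B.2),
$$\dot u=\langle\dot B,\dot W\rangle=-\operatorname{Var}_{\mu_B}\langle\dot Bz,z\rangle\le0 .$$
Hence $u\le u(I)=\Delta^2$. The second term of $u$ then forces $W\preceq2I$. In particular $\dot B$ is bounded, and the solution exists for all $s\ge0$.

Put $\psi=C\log 2r$, with the constant of Theorem A.3. Since $\mu_B$ is centered and $W\preceq2I$, that theorem gives
$$\operatorname{Var}_{\mu_B}\langle Hz,z\rangle\le2\psi\cdot4\operatorname{tr}(H^2W)\le16\psi\|H\|_F^2 .$$
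Applying the Cauchy–Schwarz inequality in (B.2), we obtain $\|\dot W\|_F^2\le-16\psi\,\dot u$. Therefore
$$\|W(B(s))-I\|_F^2\le s\int_0^s\|\dot W\|_F^2\le16\psi s\Delta^2 .$$
For $s\le s_0=1/(64\psi)$, it follows that $\|W-I\|_F\le\Delta/2$. Since $(I-M)_+=I-M$ has norm $\Delta$, we get $\|(W-M)_+\|_F\ge\Delta/2$.

Finally, $M\preceq I$ implies $\langle W-M,(W-I)_+\rangle\ge0$. Thus, on $[0,s_0]$,
$$\dot G=\langle W-M,\dot B\rangle\ge2\|(W-M)_+\|_F^2\ge\Delta^2/2 .$$
As $G(0)=0$, we obtain $G(B(s_0))\ge\Delta^2/(128\psi)$. Comparing with (B.1) yields $\Delta^2\le256\,\psi\,t$. □
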